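# Safe Estimation of the Kullback–Leibler Divergence Between Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback–Leibler (KL) divergence between language models is usually estimated by a Monte Carlo (MC) average of sampled log-ratios. A recent Rao–Blackwellized estimator was claimed never to have larger variance than MC, but that claim is now known to be false. We ask whether anything besides MC has this guarantee, and how much variance it can save. Call an estimator *safe* if, on every pair of models, it is unbiased and has variance at most that of MC. We show that safe improvements exist: the simplest clips each token's log-ratio at a threshold determined by the end-of-string symbol. We then identify their limit. The variance that cannot be safely removed is that of the best approximation to the log-ratio by a function that decreases along prefixes. Under a mild condition, a safe estimator approaches this floor, and none goes appreciably below it until the sample is large enough for sampled strings to collide. For long, nearly equal memoryless models, the floor is one half of the MC variance. For the gradient of the KL divergence, MC is the only safe per-string estimator.

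## 1 Introduction

The KL divergence is the standard measure of how far one language model has moved from another. It serves as a penalty in reinforcement learning from human feedback and as a loss in distillation. For language models $p$ and $q$ over an alphabet $\Sigma$, it is

$$\mathrm{KL}(p\,\|\,q)=\mathbb E_{Y\sim p}[f(Y)],\qquad f(y)=\log\frac{p(y)}{q(y)}.$$

The expectation ranges over infinitely many strings, so in practice one averages $f$ over $M$ samples. This is the MC estimator.

Computing $f$ produces both models' full next-symbol distributions along each sample, and MC discards most of this information. Amini et al. (2025) use it to replace each token's log-ratio by its conditional expectation. They state that the resulting Rao–Blackwellized (RB) estimator, and its analogue for the gradient, never have larger variance than MC. This would set RB apart from the control variate of Schulman (2020), which can be far worse than MC.

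However, conditioning a sum term by term needs additional hypotheses to guarantee a variance reduction (see Glasserman, 1993). Re et al. (2026) give a counterexample for RB, and find that MC has lower variance on 12.3% of the prompts for one model family. They also place RB in a large family of estimators with a control-variate coefficient. The optimal coefficient restores the comparison with MC, but it depends on the unknown pair of models and must be fitted.

This leaves a basic question. *Can any estimator improve on MC without ever being worse, and if so, by how much?* In this paper, we answer both parts.

We first construct two estimators that have the guarantee at every sample size and need no additional forward passes (§3). Both exploit the fact that the divergence remaining after a prefix is non-negative, and is zero once the string ends. We then characterize the largest saving compatible with the guarantee by a monotone regression on the prefix tree (§4). Our converse covers arbitrary functions of the sample, including those that use fitted coefficients or learned value functions. For the gradient, essentially no saving is possible (§5). Finally, we compute the answer in closed form for memoryless models (§6).

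## 2 Preliminaries

### 2.1 Language Models

Let $\Sigma$ be finite, with at least two symbols. A **language model** $p$ is a distribution on $\Sigma^*$. We write $x\preceq y$ when $x$ is a prefix of $y$, and $\vec p(x)=\Pr[x\preceq Y]$ for $Y\sim p$. The next-symbol distribution $\vec p(\cdot\mid x)$ lives on $\Sigma\cup\{\mathrm{EOS}\}$. A **pair** consists of two language models $(p,q)$ for which $f(Y)$ is square-integrable. We write $\sigma^2=\operatorname{Var}f(Y)$, and $\|\cdot\|_r$ for $L^r$ norms.

Let $L=|Y|$ and $Y_{L+1}=\mathrm{EOS}$. Let $\mathcal F_n$ be generated by the first $n$ symbols of the EOS-padded string. For $n\le L+1$, define

$$\ell_n(y)=\log\frac{\vec p(y\mid Y_{<n})}{\vec q(y\mid Y_{<n})},\qquad a_n=\mathbb E_n[\ell_n]\ge0 .$$

Here $\mathbb E_n$, $\operatorname{Var}_n$ and $\operatorname{Cov}_n$ refer to $y\sim\vec p(\cdot\mid Y_{<n})$, and symbols of probability zero are ignored. All increments are zero for $n>L+1$. The running log-ratio $X_n=\sum_{k\le n}\ell_k(Y_k)$ ends at $f(Y)$. The estimator $\mu_{\rm MC}$ averages $f$, and $\mu_{\rm RB}$ averages $A=\sum_n a_n$.

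### 2.2 Safe Estimation

The **transcript** of a string consists of the string and both next-symbol distributions at each of its prefixes. An **estimator** $\mu$ is any function of the transcripts of $M$ independent samples from $p$. Its **saving** on a pair is

$$\operatorname{sav}(\mu)=\sigma^2-M\operatorname{Var}\mu .$$

We call $\mu$ **safe** if, on every pair, it is unbiased and $\operatorname{sav}(\mu)\ge0$.

### 2.3 Martingale Control Variates

We build estimators from martingale control variates (Henderson and Glynn, 2002). A **rule** chooses, at each position $n$, a function $c_n$ of the next symbol with $\mathbb E_n[c_n]=0$. The choice may depend on $Y_{<n}$ and on the distributions seen at positions $1,\dots,n$. Put $N_n=\sum_{k\le n}c_k(Y_k)$ and $N=N_{L+1}$. The rule's estimate is $f-N$. For example, RB takes $c_n=\ell_n-a_n$.

A rule is **solvent** if $N_n\ge0$ for all $n\le L$, on every transcript. Thus the running correction may become negative only at EOS. To see why this matters, note that the models can add an arbitrarily large amount to $f$ after any unfinished prefix. A negative correction there would raise the very estimates that turn out to be largest.

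The **ledger** of a rule is

$$\Gamma_n=\sum_{k\le n}\Big(2\operatorname{Cov}_k(c_k,\ell_k)-\operatorname{Var}_k(c_k)+2N_{k-1}a_k\Big),\qquad \Gamma=\Gamma_{L+1}.\tag{1}$$

It can be computed from the transcript, and it estimates the rule's saving without bias.

**Proposition 1.** *Fix a pair and a solvent rule. Suppose $\sup_n\mathbb E N_n^2<\infty$, which holds whenever the $\Gamma_n$ are bounded below by a constant. Then $f-N$ is unbiased, $\Gamma$ is integrable, and $\operatorname{Var}(f-N)=\sigma^2-\mathbb E\Gamma$.*

*Proof.* See Appendix A. ∎

## 3 Safe Improvements on Monte Carlo

### 3.1 Clipped Monte Carlo

At a position where EOS has positive probability, let $\tau_n$ solve

$$\sum_{y\in\Sigma}\vec p(y\mid Y_{<n})\,\big(\ell_n(y)-\tau_n\big)^+=\vec p(\mathrm{EOS}\mid Y_{<n})\,\big(\tau_n-\ell_n(\mathrm{EOS})\big).\tag{2}$$

The left side is continuous and non-increasing in $\tau_n$, and the right side is linear and increasing, so there is a unique solution. At other positions, set $\tau_n=\infty$. Equation (2) has the form of Weitzman's (1979) reservation-price equation. The **clipped estimator** $\mu_{\rm clip}$ is the sample average of

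$$\sum_{n=1}^{L}\min\{\ell_n(Y_n),\tau_n\}+\tau_{L+1}.\tag{3}$$

Call a pair **clippable** if, at some reachable position, EOS is possible and some possible symbol $y$ has $\ell_n(y)>\ell_n(\mathrm{EOS})$. It suffices that $0<\vec p(\mathrm{EOS}\mid x)<\vec q(\mathrm{EOS}\mid x)$ at one reachable prefix $x$.

**Theorem 2.** *For every $M$:*

1. *$\mu_{\rm clip}$ is safe.* (safety)
2. *$\operatorname{sav}(\mu_{\rm clip})>0$ exactly on the clippable pairs.* (strict improvement)

*Proof.* Take $c_n(y)=(\ell_n(y)-\tau_n)^+$ for $y\in\Sigma$ and $c_n(\mathrm{EOS})=\ell_n(\mathrm{EOS})-\tau_n$, with $c_n=0$ if $\tau_n=\infty$. By (2), this is a rule. It is solvent, and $f-N$ equals (3).

When $\tau_n$ is finite, $c_n\cdot(\ell_n-\tau_n)=c_n^2$ pointwise, so $\operatorname{Cov}_n(c_n,\ell_n)=\operatorname{Var}_n(c_n)$. The ledger is therefore a sum of non-negative terms:

$$\Gamma_{\rm clip}=\sum_n\big(\operatorname{Var}_n(c_n)+2N_{n-1}a_n\big).$$

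Proposition 1 gives unbiasedness and $\operatorname{sav}(\mu_{\rm clip})=\mathbb E\Gamma_{\rm clip}$. This is positive exactly when some reachable $c_n$ is non-zero, which is the definition of clippable. ∎

### 3.2 Switching Monte Carlo

Clipping changes little when EOS is unlikely at every position. However, its small, certain saving can pay for testing a more ambitious rule.

Take any solvent rule and any $C>0$. We **stop the rule at $C$** by setting its corrections to zero from the first position at which its ledger would fall below $-C$. This is allowed because the $n$th term of (1) is known before $Y_n$ is drawn. The stopped rule is solvent. Its later ledger terms are $2N_{k-1}a_k\ge0$, so its ledger never falls below $-C$.

Let $N$ and $\Gamma$ refer to the stopped rule, and fix $0<\beta\le 1/(2C)$. Starting from $W_0=0$, process the samples in order:

$$B_m=\mathbf 1\{W_{m-1}\ge1\},\qquad W_m=W_{m-1}\big(1+\beta\Gamma^{(m)}\big)+(1-B_m)\,\beta\,\Gamma^{(m)}_{\rm clip}.\tag{4}$$

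The **switching estimator** $\mu_{\rm sw}$ uses the stopped rule on sample $m$ if $B_m=1$, uses clipping otherwise, and averages the $M$ estimates. The multiplicative update comes from testing by betting (Waudby-Smith and Ramdas, 2024). Financing a risky action with accumulated slack is an idea from conservative bandits (Wu et al., 2016).

**Theorem 3.** *For every solvent rule, every such $C$ and $\beta$, and every $M$:*

1. *$\mu_{\rm sw}$ is safe.* (safety)
2. *Suppose that, on a given pair, $\delta=1-\mathbb E[(1+\beta\Gamma)^{-1}]>0$ and $\rho=\Pr[\beta\Gamma_{\rm clip}\ge w]>0$ for some $w\in(0,\frac12]$. Then* (efficiency)

$$\operatorname{sav}(\mu_{\rm sw})\ge\Big(1-\frac{M_0}{M}\Big)\mathbb E\Gamma,\qquad M_0=\frac1\rho+\frac{2+\log(1/w)}{\delta}.$$

*Proof.* See Appendix B. ∎

**Remarks.** The size $w$ of the saving from clipping enters only through its logarithm. Moreover, any guess $v_n(y)$ of the remaining divergence yields a solvent rule. Set $c_n(y)=\max\{\ell_n(y)+v_n(y)-\tau,\,-N_{n-1}\}$ on $\Sigma$ and $c_n(\mathrm{EOS})=\ell_n(\mathrm{EOS})-\tau$, with $\tau$ chosen to make the mean zero. Safety holds however poor the guess is.

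**Complexity Analysis.** Sorting the log-ratios solves (2) in time $O(|\Sigma|\log|\Sigma|)$ per position. The ledger takes $O(|\Sigma|)$ further operations per position. Neither requires another evaluation of $p$ or $q$.

## 4 The Largest Safe Saving

A **toll** is a square-integrable function $\Lambda\colon\Sigma^*\to[0,\infty)$ with $\Lambda(x)\le\Lambda(y)$ whenever $x\preceq y$. Define the **removable variance** of a pair as

$$\Delta=\inf_{\Lambda\text{ a toll}}\operatorname{Var}\big(f(Y)+\Lambda(Y)\big).$$

Equivalently, let $f^\downarrow$ be the $L^2(p)$ projection of $f-\mathbb Ef$ onto the closure $\mathcal K$ of the convex cone $\{\mathbb E\Lambda-\Lambda\}$. This is the centered antitonic regression of $f$ on the prefix order (see Robertson et al., 1988), and

$$\sigma^2=\Delta+\operatorname{Var}f^\downarrow .$$

Our main result says that safe estimators can remove the first term and not the second.

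**Notation.** For $\pi\in(0,1]$, put $\kappa=(M(M-1)\pi)^{1/4}$. When $\kappa$ is small, two of the $M$ samples are unlikely to share a prefix of probability at most $\pi$.

**Theorem 4.** *Fix a pair.*

1. *If the pair is clippable, then for each $\varepsilon\in(0,1)$ some switching estimator has $\operatorname{sav}(\mu_{\rm sw})\ge(1-\varepsilon)\Delta$ for all sufficiently large $M$.* (attainability)
2. *For every safe estimator $\mu$, every toll with $\|\Lambda\|_4<\infty$, and every $\pi\in(0,1]$,* (optimality)

$$\operatorname{sav}(\mu)\le\operatorname{Var}\big(f+\Lambda\,\mathbf 1\{\vec p(Y)\le\pi\}\big)+24\,\kappa\,\sigma\,\|\Lambda\|_4.\tag{5}$$

*In particular, a safe estimator that averages one function of each transcript has saving at most $\Delta$.*

*Proof.* Appendix C contains the full proof, which has three steps.

1. **Projection.** The residual $f-\mathbb Ef-f^\downarrow$ has non-negative mean given any prefix. It therefore defines a solvent rule with saving $\Delta$, and Theorem 3 makes this rule safe.
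2. **Perturbation.** We insert a large divergence after a sparse random set of prefixes. Most samples miss these prefixes, so the estimator usually behaves as before. Safety on the perturbed pairs then bounds the covariance between $\mu-\mu_{\rm MC}$ and the sample frequency of any set of rare prefixes.
3. **Integration.** Integrating this bound over the level sets of a toll gives (5). ∎

**Remarks.** The sample size needed in the first part is controlled by moments and by the saving from clipping (Appendix C.1). The second part matches it as long as $M\ll\pi^{-1/2}$, where $\pi$ bounds the prefix probability of most sampled strings. For high-entropy models, this range is exponentially long in the string length, as §6 illustrates.

The entire gain comes from uncertainty about where the string ends. Suppose all strings in the support of $p$ have the same length. Then $\max f-f$ extends to a toll, so $\Delta=0$. Taking $\pi=\max_y p(y)$ in (5) gives $\operatorname{sav}(\mu)\le24\kappa\sigma(\max f-\min f)$.

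At pairs with full support, (5) holds even if safety is required only on pairs with full support. It therefore also covers estimators built from Schulman's control variate.

## 5 Estimating the Gradient

Now let $p=p_\theta$, with $\theta\in\mathbb R^d$. An **instance** consists of a pair in which $p$ has finite support, together with scores $u(y\mid x)=\nabla_\theta\log\vec p_\theta(y\mid x)$. Any scores with conditional mean zero can occur: take $\vec p_\theta(y\mid x)\propto\vec p(y\mid x)e^{\theta\cdot u(y\mid x)}$ at $\theta=0$. A transcript now includes all next-symbol scores along the string.

The MC gradient estimator averages

$$\phi(Y)=f(Y)\sum_{n\le L+1}u(Y_n\mid Y_{<n}).$$

For vectors, $\operatorname{Var}$ and $\operatorname{Cov}$ denote traces. Safety and saving are defined as before, over all instances and with $\phi$ in place of $f$.

**Theorem 5.** *Let $\mu$ be a safe gradient estimator.*

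1. *If $M=1$, then $\mu=\phi$ almost surely on every instance.* (uniqueness)
2. *If $|Y|\le H$ and $\|\phi(Y)\|\le B$ almost surely, then for every $M$ and $\pi$,* (negligible saving)

$$\operatorname{sav}(\mu)\le B^2\big(\Pr[\vec p(Y)>\pi]+24(H+1)\kappa\big).$$

*Proof.* See Appendix D. ∎

Thus no other per-string estimator has the guarantee stated for the RB gradient. The contrast with §3 arises because the remaining divergence has a known sign, whereas its gradient can point in any direction.

## 6 Memoryless Models

A pair is **memoryless** if its next-symbol distributions do not depend on the prefix. Then $X_0=0,X_1,\dots,X_L$ is a random walk stopped at an independent geometric time. In this case the regression is the walk's minimum.

**Proposition 6.** *For a memoryless pair, $f^\downarrow=I-\mathbb EI$, where $I=\min_{0\le n\le L}X_n$.*

*Proof.* See Appendix E. ∎

For a concrete family, let $\Sigma=\{\mathtt a,\mathtt b\}$, and let both models stop with probability $h$ at each position. Otherwise, $p$ chooses uniformly, and $q$ chooses with probabilities proportional to $(e^{-t},e^{t})$, where $t>0$.

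**Corollary 7.** *In this family, let $h\to0$ with $\mathrm{KL}(p\,\|\,q)\to K\in[0,\infty)$, $M/\log(1/h)\to\infty$ and $h\log M\to0$. Then*

$$\inf_{\mu\text{ safe}}\frac{\operatorname{Var}\mu}{\operatorname{Var}\mu_{\rm MC}}\to\frac12-\frac{\sqrt{K^2+4K}}{2(K+2)},\qquad\frac{\operatorname{Var}\mu_{\rm RB}}{\operatorname{Var}\mu_{\rm MC}}\to\frac{K}{K+2}.$$

*Proof.* See Appendix E. ∎

| $K$ (nats) | 0 | 0.1 | 0.5 | 2 | 8 |
|---|---|---|---|---|---|
| RB | 0 | 0.048 | 0.200 | 0.500 | 0.800 |
| Best safe estimator | 0.500 | 0.348 | 0.200 | 0.067 | 0.010 |

*Table 1: Limiting variance relative to MC, from Corollary 7.*

Below half a nat, no safe estimator matches RB, even one designed for this pair. In particular, no method of fitting a control-variate coefficient can both be safe and keep RB's gain. Above half a nat, a safe estimator beats RB. Since $h$ and $t$ are visible at the first position of every transcript, that estimator need not know them in advance.

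## 7 Conclusion

The MC estimator of the KL divergence can be uniformly improved using only the distributions computed along the samples. The variance that cannot be removed is that of the part of the log-ratio that decreases along prefixes. Until samples collide, an unbiased estimator that removes appreciably more must be worse than MC on some other pair. For the gradient, this is true of any appreciable improvement.

## Limitations

We report no experiments and do not know how large $\Delta$ is for neural models. The rule attaining $\Delta$ depends on the pair, although its safety does not, and we compute it only for memoryless models. Attainability assumes a clippable pair and enough samples; at $M=1$, we prove only that $\Delta$ is an upper bound. Our converse uses perturbations with large log-ratios, so safety over a narrower class may permit larger savings. It also does not cover dependent sampling or additional model queries.

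## References

- A. Amini, T. Vieira, and R. Cotterell. 2025. Better estimation of the Kullback–Leibler divergence between language models. arXiv:2504.10637.
- A. N. Borodin and P. Salminen. 2002. *Handbook of Brownian Motion*, 2nd edition. Birkhäuser.
- P. Glasserman. 1993. Filtered Monte Carlo. *Mathematics of Operations Research* 18.
- V. P. Godambe and V. M. Joshi. 1965. Admissibility and Bayes estimation in sampling finite populations. I. *Annals of Mathematical Statistics* 36.
- P. Greenwood and J. Pitman. 1980. Fluctuation identities for random walk by path decomposition at the maximum. *Advances in Applied Probability* 12.
- P. Hall and C. C. Heyde. 1980. *Martingale Limit Theory and Its Application*. Academic Press.
- S. G. Henderson and P. W. Glynn. 2002. Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research* 27.
- F. I. Re, S. Ghosh, T. Vieira, and R. Cotterell. 2026. Estimating great expectations under autoregressive language models with potentials. arXiv:2610.11399.
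- T. Robertson, F. T. Wright, and R. L. Dykstra. 1988. *Order Restricted Statistical Inference*. Wiley.
- J. Schulman. 2020. Approximating KL divergence. Blog post.
- I. Waudby-Smith and A. Ramdas. 2024. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86.
- M. L. Weitzman. 1979. Optimal search for the best alternative. *Econometrica* 47.
- Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. 2016. Conservative bandits. *ICML*.

## A Martingale Control Variates

*Proof of Proposition 1.* We first show that $X^*=\sup_n|X_n|$ is in $L^2$. The difference $\mathbb E[f\mid\mathcal F_n]-X_n$ is a KL divergence between continuations, so it is non-negative. Doob's inequality therefore controls $\sup_nX_n$. Also, $e^{-X_n}$ is a non-negative supermartingale, so $\Pr[\inf_nX_n\le-t]\le e^{-t}$.

Next, put $A_n=\sum_{k\le n}a_k$. The process $X_n-A_n$ is a martingale and $a_k$ is $\mathcal F_{k-1}$-measurable, so

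$$\mathbb EA_n^2\le2\,\mathbb E\sum_{k\le n}a_k(A_n-A_{k-1})=2\,\mathbb E\sum_{k\le n}a_k(X_n-X_{k-1})\le4\,\mathbb E[A_nX^*].$$

Hence $\|A\|_2\le4\|X^*\|_2$. It follows that $X_n-A_n$ is bounded in $L^2$, and so $\mathbb E\sum_n\operatorname{Var}_n(\ell_n)<\infty$.

The $n$th term of (1) is the conditional expected increment of $2N_nX_n-N_n^2$. Therefore

$$\mathbb E(X_n-N_n)^2=\mathbb EX_n^2-\mathbb E\Gamma_n.\tag{6}$$

In particular, a constant lower bound on $\Gamma_n$ makes $N_n$ bounded in $L^2$.

Whenever $N_n$ is bounded in $L^2$, it converges to $N$ in $L^2$, and $\mathbb EN=0$. Moreover, $|\Gamma_n|\le G$, where

$$G=\sum_n\big(\operatorname{Var}_n(\ell_n)+2\operatorname{Var}_n(c_n)\big)+2A\sup_n|N_n|\tag{7}$$

is integrable. Letting $n\to\infty$ in (6) finishes the proof. ∎

## B Switching Estimator

*Proof of Theorem 3.* Fix a pair, and put $\gamma=\mathbb E\Gamma$ and $\gamma_0=\mathbb E\Gamma_{\rm clip}\ge0$. The indicator $B_m$ depends only on earlier samples. By Proposition 1, the errors of the $M$ estimates are thus martingale differences. So $\mu_{\rm sw}$ is unbiased, and

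$$\operatorname{sav}(\mu_{\rm sw})=\frac1M\sum_{m=1}^M\big(\gamma\Pr[B_m=1]+\gamma_0\Pr[B_m=0]\big).\tag{8}$$

**Safety.** If $\gamma\ge0$, then (8) is non-negative. Suppose $\gamma<0$. Since $1+\beta\Gamma\ge\frac12$, every $W_m$ is non-negative, and so $\mathbb EW_{m-1}\ge\Pr[B_m=1]$. Taking expectations in (4) and summing gives

$$0\le\mathbb EW_M=\beta\sum_{m=1}^M\big(\gamma\,\mathbb EW_{m-1}+\gamma_0\Pr[B_m=0]\big)\le\beta M\operatorname{sav}(\mu_{\rm sw}).$$

**Efficiency.** By Jensen's inequality, $\delta>0$ implies $\gamma>0$. Extend the sample indefinitely, and let $J$ be the first $m$ with $\beta\Gamma^{(m)}_{\rm clip}\ge w$. Then $\mathbb EJ=1/\rho$.

We have $W_J\ge w$. Indeed, if $B_J=0$, this follows from the last term of (4), and otherwise $W_J\ge\frac12$. Hence

$$W_{J+k}\ge w\prod_{j=1}^k\big(1+\beta\Gamma^{(J+j)}\big).$$

The samples after the stopping time $J$ are i.i.d. Markov's inequality for the reciprocal of the product gives $\Pr[W_{J+k}<1]\le(1-\delta)^k/w$. Therefore

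$$\sum_m\Pr[B_m=0]\le\frac1\rho+\sum_{k\ge0}\min\Big\{1,\frac{(1-\delta)^k}{w}\Big\}\le M_0.$$

Substituting this into (8) proves the claim. ∎

## C The Largest Safe Saving

### C.1 Attainability

We may assume $\Delta>0$. Let $N^*=f-\mathbb Ef-f^\downarrow$. The optimality conditions for projection onto a closed convex cone give

$$\|N^*\|_2^2=\Delta,\qquad\mathbb E[N^*f^\downarrow]=0,\qquad\mathbb E[N^*\Lambda]\ge0\ \text{ for every toll }\Lambda.$$

The toll $\mathbf 1\{x\preceq\cdot\}$ shows that $\mathbb E[N^*\mid x\preceq Y]\ge0$ for every reachable $x$.

Define a rule as follows. While all observed distributions agree with those of the fixed pair, it uses the increments of $\mathbb E[N^*\mid\mathcal F_n]$. From the first disagreement, it uses $c_n=0$. This rule is solvent on every transcript. On the fixed pair, its estimate has variance $\operatorname{Var}f^\downarrow$, so its ledger has mean $\Delta$ by Proposition 1.

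Let $G$ be given by (7) for this rule, and now stop the rule at $C$. The stopped and unstopped ledgers are both bounded in absolute value by $G$, and they agree when $G\le C$. The stopped ledger thus satisfies

$$\mathbb E\Gamma\ge\Delta-2\,\mathbb E[G\,\mathbf 1\{G>C\}]\ge(1-\varepsilon/2)\Delta$$

for large $C$. As $\beta\downarrow0$, the quantity $\delta/\beta=\mathbb E[\Gamma/(1+\beta\Gamma)]$ increases to $\mathbb E\Gamma$, so $\delta>0$ for small $\beta$. Since the pair is clippable, $\rho>0$ for small $w$. Theorem 3 now gives a saving of at least $(1-\varepsilon)\Delta$ for all $M\ge2M_0/\varepsilon$. ∎

**An Explicit Sample Size.** Suppose $R=\|G\|_2/\Delta<\infty$. Since $\mathbb E[G\mathbf 1\{G>C\}]\le\mathbb EG^2/C$, we may take $C=4R^2\Delta/\varepsilon$ and $\beta=1/(2C)$. The inequality $(1+z)^{-1}\le1-z+2z^2$, valid for $z\ge-\frac12$, gives

$$\delta\ge\beta\Delta/2-2\beta^2R^2\Delta^2\ge\frac{\varepsilon}{32R^2}.$$

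Consequently,

$$M_0\le\frac1\rho+\frac{32R^2}{\varepsilon}\Big(2+\log\frac1w\Big).\tag{9}$$

### C.2 A Perturbation Lemma

We treat the divergence and its gradient together. For the divergence, read $\phi=f$ and read "instance" as "pair". In both cases, write $\sigma^2=\operatorname{Var}\phi$, and let a bar denote an average over the $M$ samples.

**Lemma 8.** *Let $\vec p(x)>0$ and $\zeta>0$. Let $b\ge0$ for the divergence, or $b\in\mathbb R^d$ for the gradient. By changing the instance only at $x$ and its extensions, one can add $b$ to $\mathbb E[\phi\mid x\preceq Y]$ and make $\operatorname{Var}(\phi\mid x\preceq Y)\le\zeta$.*

*Proof.* Put $X=\log(\vec p(x)/\vec q(x))$.

For the divergence, the desired conditional mean is $X+v$ for some $v\ge0$. If $v=0$, give both models the same continuation. Otherwise, let $p$ stop at $x$ with probability $1-\alpha$ and let $q$ stop with probability $r<1-\alpha$. Conditionally on not stopping, give them the same law. Choose $r$ so that the divergence between the continuations is $v$. As $\alpha\to0$, we have $r\to e^{-v}$, and the conditional variance is

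$$\alpha(1-\alpha)\log^2\frac{(1-\alpha)(1-r)}{\alpha r}\to0 .$$

These continuations can have full support, which justifies the last remark of §4.

For the gradient, let $S$ be the sum of the scores along $x$, and fix $r>\max\{X,0\}$ and $z\in\mathbb R^d$. At $x$, use the following values.

| Symbol | $\vec p(\cdot\mid x)$ | $\vec q(\cdot\mid x)$ | $u(\cdot\mid x)$ |
|---|---|---|---|
| EOS | $1-\alpha$ | $(1-\alpha)e^{X-r}$ | $z/r$ |
| $\mathtt a$ | $\alpha$ | $\alpha e^{X+\alpha r/(1-\alpha)}$ | $-(1-\alpha)z/(\alpha r)$ |

For small $\alpha$, the two $q$-probabilities sum to less than one, and we put the rest on another symbol. Both models then stop, with score zero. The scores in the table have mean zero.

The two values of $f$ are $r$ and $-\alpha r/(1-\alpha)$, and in both cases $\phi=fS+z$. The conditional variance is $\|S\|^2\alpha r^2/(1-\alpha)$, whatever $z$ is. Choose $\alpha$ to make it at most $\zeta$, and then choose $z$ to set the mean. ∎

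**Lemma 9.** *Let $\mu$ be safe. Fix an instance and a finite prefix-free set $\mathcal X$ of strings with $0<\vec p(x)\le\pi$. Let $g$ map $\mathcal X$ to $[0,\infty)$ for the divergence, or to $\mathbb R^d$ for the gradient. Extend it by $g(y)=g(x)$ when $x\preceq y$ for some $x\in\mathcal X$, and by zero elsewhere. Then*

$$M\operatorname{Cov}(\mu-\bar\phi,\bar g)\le6\kappa\sigma\|g\|_2 .$$

*Proof.* Safety gives $\operatorname{Var}(\mu-\bar\phi)\le4\sigma^2/M$, so Cauchy–Schwarz settles the case $\kappa\ge1$. Below we use only $0<\kappa<1$ and $\kappa^4\ge M(M-1)\pi$. The case $M=1$ follows by letting $\kappa\downarrow0$.

**Random Instances.** Partition the strings into cells: one for the extensions of each $x\in\mathcal X$, and one for the rest. Let $e(z)$ be the conditional mean of $\phi$ in cell $z$. Let $Z=(Z_1,\dots,Z_M)$ list the cells of the samples.

Put $\eta=\kappa^2/M$. Mark each $x\in\mathcal X$ independently with probability $\eta$, and let $\omega_x$ be the indicator of a mark. At each marked $x$, apply Lemma 8 with $b=g(x)/\eta$. The law of $Z$ is unchanged, and the cell means become

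$$e_\omega=e+g+\xi,\qquad\xi(x)=(\omega_x/\eta-1)\,g(x),$$

with $\xi=0$ on the remaining cell. Define

$$D_\omega(Z)=\mathbb E_\omega[\mu\mid Z]-\bar e_\omega ,$$

where $\mathbb E_\omega$ refers to the instance with marks $\omega$. Unbiasedness gives $\mathbb E_ZD_\omega=0$ for every $\omega$. A transcript is unaffected by marks outside its own cell, so $D_\omega(Z)$ depends only on the marks of the sampled cells. Write $D=D_\omega(Z)$, and write $D_0$ for its value with no marks.

From now on, norms and inner products average over both $\omega$ and $Z$. Let $U$ and $V$ be the centered versions of $\bar e$ and $\bar g$. The covariance in the lemma equals $\langle D_0,V\rangle$. We have

$$\|U\|\le\frac{\sigma}{\sqrt M},\qquad\|V\|\le\frac{\|g\|_2}{\sqrt M},\qquad\|D_0\|\le\frac{2\sigma}{\sqrt M}.$$

**Using Safety.** For each $\omega$, safety and the law of total variance give

$$M\operatorname{Var}_Z(D_\omega+\bar e_\omega)\le\operatorname{Var}e_\omega+(\sigma^2-\operatorname{Var}e)+\zeta .$$

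Expand the left side, cancel $\operatorname{Var}e_\omega$, and average over $\omega$. Since $M\|U\|^2=\operatorname{Var}e$, we obtain

$$\|D+U\|^2+2\langle D,V\rangle+2\langle D,\bar\xi\rangle\le(\sigma^2+\zeta)/M.\tag{10}$$

**Using Unbiasedness.** This step adapts the orthogonality argument of Godambe and Joshi (1965). Let $n_x$ count the samples in cell $x$. Since $\mathbb E_ZD_\omega=0$, we have $\langle D,\xi(x)\rangle=0$. When $n_x=0$, the value of $D$ does not depend on $\omega_x$, so also $\langle D,\xi(x)\mathbf 1\{n_x=0\}\rangle=0$.

Thus $D$ is orthogonal to $\xi(x)\mathbf 1\{n_x\ge1\}$, and

$$\langle D,\bar\xi\rangle=\Big\langle D,\ \frac1M\sum_x(n_x-1)^+\xi(x)\Big\rangle .$$

The $\xi(x)$ are centered, mutually independent, and independent of $Z$. Using $((n-1)^+)^2\le n(n-1)$, the squared norm of the second argument is at most

$$\frac1{M^2}\sum_xM(M-1)\,\vec p(x)^2\,\frac{|g(x)|^2}{\eta}\le\frac{\kappa^2\|g\|_2^2}{M},$$

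where $|\cdot|$ is the Euclidean norm. With $j=\kappa\|g\|_2$, it follows that $|\langle D,\bar\xi\rangle|\le j\|D\|/\sqrt M$.

**Removing the Marks.** Let $\mathcal E$ be the event that some sampled cell is marked. Outside $\mathcal E$ we have $D=D_0$, and $\Pr[\mathcal E\mid Z]\le M\eta=\kappa^2$. Hence

$$|\langle D_0-D,V\rangle|\le(\|D\|+\|D_0\|)\,\|V\mathbf 1_{\mathcal E}\|\le j(\|D\|+\|D_0\|)/\sqrt M .$$

Put $v=\sqrt M\|D+U\|$, so that $\sqrt M\|D\|\le v+\sigma$. Substituting the last two bounds into (10) gives

$$2M\langle D_0,V\rangle\le\sigma^2+\zeta-v^2+4jv+8j\sigma\le\sigma^2+\zeta+4j^2+8j\sigma .$$

Let $\zeta\downarrow0$, apply the result to $\lambda g$ with $\lambda>0$, and divide by $\lambda$. This yields

$$2M\langle D_0,V\rangle\le\sigma^2/\lambda+4\lambda j^2+8j\sigma .$$

The infimum of the right side over $\lambda$ is $12j\sigma$. ∎

### C.3 Optimality

For any square-integrable $\psi$, expanding $\operatorname{Var}\big((\mu-\bar\phi)+(\bar\phi+\bar\psi)\big)\ge0$ gives

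$$\operatorname{sav}(\mu)\le\operatorname{Var}(\phi+\psi)+2M\operatorname{Cov}(\mu-\bar\phi,\bar\psi).\tag{11}$$

Take $\phi=f$ and $\psi=\Lambda\mathbf 1\{\vec p\le\pi\}$. Since $\vec p$ is non-increasing along prefixes, $\psi$ is a toll. For $t>0$, the set $\{\psi>t\}$ consists of the extensions of its minimal elements. These elements form a prefix-free set, and each has $\vec p\le\pi$.

Apply Lemma 9 with $g=1$ to finite sets of reachable minimal elements, and pass to the limit in $L^2$. Integrating over $t$ then gives

$$M\operatorname{Cov}(\mu-\bar f,\bar\psi)\le6\kappa\sigma\int_0^\infty\!\sqrt{\Pr[\psi>t]}\,dt\le6\kappa\sigma\int_0^\infty\!\min\Big\{1,\frac{\|\Lambda\|_4^2}{t^2}\Big\}dt=12\kappa\sigma\|\Lambda\|_4 .$$

Together with (11), this proves (5).

Finally, an average of one function of each transcript has the same mean and saving as its $M=1$ version. For that version, take $\pi=1$, so that $\kappa=0$. Bounded tolls are dense among tolls in $L^2$, so the saving is at most $\Delta$. ∎

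## D Estimating the Gradient

*Proof of Theorem 5.* Every instance admits some finite bounds $H$ and $B$. Let $\psi=-\phi\,\mathbf 1\{\vec p\le\pi\}$ on the support of $p$, and let $\psi=0$ elsewhere.

For $0\le n\le H$, let $\mathcal X_n$ contain the strings $x$ of length $n$ with $0<\vec p(x)\le\pi$. On $\mathcal X_n$, put $g_n(x)=\psi(x)-\psi(x_{<n})$, omitting the second term when $n=0$. Since $\psi$ vanishes wherever $\vec p>\pi$, telescoping gives $\psi(Y)=\sum_ng_n(Y)$. Also, $\|g_n\|_2\le2B$ and $\sigma\le B$. Lemma 9 yields

$$M\operatorname{Cov}(\mu-\bar\phi,\bar\psi)\le12(H+1)\kappa B^2.$$

Since $\operatorname{Var}(\phi+\psi)\le B^2\Pr[\vec p(Y)>\pi]$, the second claim follows from (11).

For $M=1$, take $\pi=1$, so that $\psi=-\phi$ and $\kappa=0$. The last display becomes $\operatorname{Cov}(\mu-\phi,\phi)\ge0$. Hence $\operatorname{Var}\mu\ge\sigma^2+\operatorname{Var}(\mu-\phi)$, and safety forces $\mu=\phi$. ∎

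## E Memoryless Models

We use three classical results.

- **Wiener–Hopf factorization** (Greenwood and Pitman, 1980). For a random walk and an independent geometric time $L$ on $\{0,1,\dots\}$, the variables $I=\min_{n\le L}X_n$ and $X_L-I$ are independent.
- **The Brownian minimum** (Borodin and Salminen, 2002). Run a standard Brownian motion with drift $b$ for an independent exponential time of mean one. The negative of its minimum is exponential with rate $b+\sqrt{b^2+2}$.
- **Rosenthal's inequality** (Hall and Heyde, 1980, Theorem 2.12). For an $L^4$-bounded martingale started at zero with limit $T$, the sum of its conditional variances has $L^2$ norm at most an absolute constant times $\|T\|_4^2$.

*Proof of Proposition 6.* The function $-I$ is a toll, so $I-\mathbb EI\in\mathcal K$. Since $f-X_L$ is constant, the residual is $N=X_L-I-\mathbb E[X_L-I]$. By the factorization, it is orthogonal to $I-\mathbb EI$.

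Condition on $x\preceq Y$, and let $z\ge0$ be the height of the walk above its running minimum at $x$. By memorylessness,

$$X_L-I=\max\{z+X',\,X'-I'\}\ge X'-I',$$

where $(X',I')$ has the unconditional law of $(X_L,I)$. Thus $\mathbb E[N\mathbf 1\{x\preceq Y\}]\ge0$.

Every toll is an increasing limit of finite non-negative combinations of such indicators. Hence $\mathbb E[N\Lambda]\ge0$ for every toll. These conditions characterize the projection onto $\mathcal K$. ∎

*Proof of Corollary 7.* Put $\nu=\log\cosh t$ and $s=t/\sqrt h$. The steps of the walk are $\nu\pm t$ with equal probability, and $f=X_L$. The divergence is $\nu(1-h)/h$, so $t\to0$ and $s^2\to2K$. We have

$$\sigma^2=t^2\,\mathbb EL+\nu^2\operatorname{Var}L,\qquad A=(1-h)\nu(L+1).$$

Hence $\sigma^2/s^2\to1+K/2$ and $\operatorname{Var}(A)/s^2\to K/2$, which proves the claim about RB.

Doob's inequality, applied conditionally on $L$, gives

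$$\mathbb E(X^*)^4=O(t^4\,\mathbb EL^2+\nu^4\,\mathbb EL^4)=O(s^4).$$

By Donsker's theorem, $I/s$ converges in law to the Brownian minimum above, with $b=\sqrt{K/2}$. The fourth-moment bound gives convergence of the variances. By Proposition 6,

$$\frac{\sigma^2-\Delta}{\sigma^2}=\frac{\operatorname{Var}I}{\sigma^2}\to\frac{(\sqrt{b^2+2}-b)^2}{4(1+b^2)}=\frac12-\frac{\sqrt{K^2+4K}}{2(K+2)} .$$

It remains to show that the largest safe saving is $\Delta+o(s^2)$.

**Upper Bound on the Saving.** Apply (5) with $\Lambda=-I$ and $\pi=2^{-k}$, where $k=\lceil2\log_2M+h^{-1/2}\rceil$. Then $\kappa\to0$ and $kh\to0$. Since $\vec p(Y)\le2^{-L}$, we have $\Pr[\vec p(Y)>\pi]\le kh$. Therefore

$$\|\Lambda\mathbf 1\{\vec p(Y)>\pi\}\|_2\le\|\Lambda\|_4\,(kh)^{1/4}=o(s),$$

and (5) gives $\operatorname{sav}(\mu)\le\Delta+o(s^2)$, uniformly over safe $\mu$.

**Lower Bound on the Saving.** Fix $\varepsilon$, and use the explicit parameters of Appendix C.1. The variables $f$, $A$ and $N^*$ all have $L^4$ norm $O(s)$. Rosenthal's and Doob's inequalities then give $\|G\|_2=O(s^2)$. Since $\Delta/s^2$ has a positive limit, $R=O(1)$ and $\beta=\Theta(\varepsilon/s^2)$.

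At the first position, (2) gives $\tau_1=(t+\nu)(1-h)/(1+h)$, which is at least $t/2$ for $h\le\frac13$. So $\Gamma_{\rm clip}\ge h\tau_1^2\ge ht^2/4$ on every transcript. We may therefore take $\rho=1$ and $w=\Theta(\varepsilon h^2)$.

By (9), $M_0=O_\varepsilon(\log(1/h))=o(M)$. The saving is thus eventually at least $(1-\varepsilon)\Delta$, and $\varepsilon$ was arbitrary. ∎
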